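# ON THE BEST RATE OF STRONG APPROXIMATION OF THE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** To a distribution $P$ and a countable class of $[0,1]$-valued functions we attach a number $\Delta_n^*$, defined by a problem of linear approximation. We construct a Kiefer process whose mean uniform distance from the unnormalized empirical process, up to time $n$, is at most $1+\Delta_n^*$ times a power of $\log n$. If the functions are constant on the cells of a partition with $N$ cells, this is optimal up to a power of $\log(nN)$ and an additive constant, even if a separate Brownian bridge is allowed for each sample size up to $n$. For other classes the converse holds with an explicit discretization term. No entropy condition is assumed.

We then consider uniform samples on the torus and translation invariant classes of sets whose Brownian measure $B$ is continuous and Hölder in mean under translations. Up to powers of $\log n$, the best rate is
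$$1+\max_{k\le n}k^{1/2}\varepsilon(k)+V_n .$$
Here $\varepsilon(k)$ is the $e^{-k}$-quantile of $\sup|B|$, and $V_n$ is the mean size of the largest shattered subset of the sample. This gives the exact exponent for regions with $C^\alpha$ boundaries in dimension $d\ge2$, for every $\alpha>d-1$.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and put $S_n(f)=\sum_{i\le n}(f(X_i)-Pf)$. Sets are identified with their indicators. We ask how closely $S_n$ can be approximated, uniformly over a class, by $n^{1/2}B_n$ with $B_n$ a Brownian bridge, or by a Kiefer process $K_n$. The model result is due to Komlós, Major and Tusnády.

**Theorem A** ([14]). *For the intervals of the line, the error can be made $O(\log n)$ a.s. with Brownian bridges, and $O(\log^2n)$ a.s. with a Kiefer process.*

Révész treated an infinite-dimensional class of sets.

**Theorem B** ([20]). *Let $P$ be uniform on the square. For domains bounded by a fixed number of arcs with uniformly bounded first and second derivatives, both errors can be made $O(n^{1/2-c})$ a.s. for some $c>0$.*

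Massart improved the rate and extended the result to all dimensions.

**Theorem C** ([17]). *Let $P$ be uniform on the $d$-dimensional cube. Suppose that the $t$-neighbourhoods of the boundaries have measure $O(t)$, uniformly over the class, and that the bracketing entropy at measure $t$ is $O(t^{-r})$, with $0<r<1$. Then Brownian bridges achieve the error $n^{1/2-(1-r)/(2d)}$ up to a power of $\log n$. For Vapnik–Chervonenkis (VC) classes with such boundaries one may take $r=0$.*

Beck [1] showed that this exponent is optimal for balls. Further upper bounds are in [2], [6], [7] and [21]. The closest in spirit to ours are those of Koltchinskii [13], which are expressed through Haar approximation of the class. Lower bounds based on the positivity of the empirical measure are given in [24].

The qualitative problem for sets was solved by Giné and Zinn and by Talagrand.

**Theorem D** ([11], [22]). *A suitably measurable class of sets satisfies the uniform central limit theorem if and only if it is pregaussian and the logarithm of the number of its traces on $X_1,\dots,X_n$ is $o(n^{1/2})$ in probability.*

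We know of no corresponding description of the best *rate* for a given class and a given distribution. The aim of this paper is to give one, up to logarithmic factors.

Theorem 1 reduces the search over all couplings to a convex problem over linear operators. Its lower bound involves a discretization of the sample space, and we show that this cannot be avoided. When the discretization is harmless, a Kiefer process does as well as separately chosen bridges, up to logarithms. Theorem 2 solves the linear problem for translation invariant classes of sets under a Hölder condition, and is a quantitative counterpart of Theorem D. Theorem 3 evaluates the answer for smooth boundaries. The powers of the logarithms are not optimized.

## 2. Notations and results

**N1.** $\mathcal F$ is a countable class of measurable functions with values in $[0,1]$. The space $L_0^2$ of centered functions in $L^2(P)$ has norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. We identify $f$ with $f-Pf$. For a process $Y$ on $\mathcal F$, put $\|Y\|=\sup_f|Y(f)|$. An element $h\in L_0^2$ is regarded as the process $\langle h,\cdot\rangle$, so that $\|h\|\le|h|$.

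**N2.** A Brownian bridge $B$ is a centered Gaussian process on $L_0^2$ with covariance $\langle\cdot,\cdot\rangle$. A Kiefer process $(K_k)$ consists of the partial sums of independent bridges. Taking infima over all joint constructions, let
$$\rho_k=\inf E\|S_k-k^{1/2}B\|,\qquad \rho_n^*=\max_{k\le n}\rho_k,\qquad \kappa_n=\inf E\max_{k\le n}\|S_k-K_k\|.$$

**N3.** $\mathcal T_k$ is the set of linear operators $T$ on $L_0^2$ with
$$|Th|\le|h|,\qquad \|Th\|_{L^\infty}\le k^{1/2}|h|.$$
Writing $T^*$ for the adjoint, put
$$\Delta_k=\inf_{T\in\mathcal T_k}\Big\{E\sup_f|S_k(f-Tf)|+k^{1/2}E\sup_f|B(f-T^*f)|\Big\},\qquad \Delta_n^*=\max_{k\le n}\Delta_k .$$
No coupling occurs in this definition.

**N4.** For a finite measurable partition $\mathcal G$, let $f_{\mathcal G}$ be the conditional expectation of $f$, and let
$$\delta_n(\mathcal G)=E\sup_f|S_n(f-f_{\mathcal G})|+n^{1/2}E\sup_f|B(f-f_{\mathcal G})|.$$

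**N5.** Throughout, $n\ge3$ and $L=\log n$. We write $a\lesssim b$ for $a\le CL^Cb$, and $a\approx b$ if also $b\lesssim a$. The constants $C,c>0$ are absolute in Theorem 1 and its proof. Elsewhere they may depend on the class and on $P$.

**Theorem 1.** *For every $P$ and $\mathcal F$,*
$$\rho_n^*\le\kappa_n\le C(\log n)^C(1+\Delta_n^*).\tag{1}$$
*For every partition $\mathcal G$ with $N$ cells,*
$$\Delta_n^*\le C(\log nN)^C\big(1+\rho_n^*+\delta_n(\mathcal G)\big).\tag{2}$$
*If all $\kappa_n$ are finite, there is a single Kiefer process with*
$$\|S_n-K_n\|=O\big((1+\kappa_n)\log^3n\big)\quad\text{a.s.}\tag{3}$$

On a sample space of $N$ points one can take $\delta_n=0$. Thus $1+\kappa_n$ is determined up to a power of $\log(nN)$, for every distribution and every class on that space.

A power of $\log N$ is needed in (2). Let $P$ be uniform on $\{0,1\}^n$, and let $\mathcal F$ consist of the coordinates. The exponential inequality of [14] for partial sums, applied to each coordinate, gives $\kappa_n=O(\log n)$. But $T\in\mathcal T_k$ has squared Hilbert–Schmidt norm at most $k$. For $k\le n/4$, some coordinate therefore has $|T^*f|\le|f|/2$, so $\Delta_k\ge ck^{1/2}$.

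**Theorem 1\*.** *Let $P$ be a distribution on the unit cube. Consider a countable class of sets such that, for $0<t\le1/2$, the $t$-neighbourhood of each boundary has probability at most $Ct^c$, and $t^{-C}$ brackets of probability at most $t$ cover the class. Then*
$$1+\kappa_n\approx1+\rho_n^*\approx1+\Delta_n^*.$$

**N6.** Let $P=\lambda$ be the uniform law on $\mathbb R^d/\mathbb Z^d$. A translation invariant class $\mathcal Q$ of Borel sets is *regular* if:

(i) each of its indicators is the pointwise limit of a sequence from a fixed countable subclass;

(ii) $B$ has a version on $\mathcal Q$ that is bounded and uniformly continuous for $\lambda(Q\triangle Q')$;

(iii) $E\sup_Q|B(Q+x)-B(Q)|\le C|x|^\vartheta$ for some $0<\vartheta<1$.

We use this version of $B$. Suprema over $\mathcal Q$ then equal suprema over the countable subclass, so Theorem 1 applies.

**N7.** Let
$$\varepsilon(t)=\min\{\varepsilon\ge0:\Pr(\|B\|\le\varepsilon)\ge e^{-t}\}.$$
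Let $V_n$ be the expected size of the largest subset of $\{X_1,\dots,X_n\}$ shattered by $\mathcal Q$. For symmetric $\Lambda\subset\mathbb Z^d\setminus\{0\}$, let $\Pi_\Lambda$ be the Fourier projection on $\Lambda$, and put
$$\ell_k=\inf_{\#\Lambda\le k}E\|B-\Pi_\Lambda B\|.$$

**Theorem 2.** *For a regular class,*
$$1+\kappa_n\approx1+\rho_n^*\approx1+\max_{k\le n}k^{1/2}\varepsilon(k)+V_n\approx1+\max_{k\le n}k^{1/2}\ell_k+V_n.\tag{4}$$
*Moreover, every sequence of bridges $B_n$ satisfies, a.s. for all large $n$,*
$$\|S_n-n^{1/2}B_n\|\ge n^{1/2}\varepsilon(Cn\log n)-3.\tag{5}$$

For a regular VC class, $V_n$ is bounded. Dudley's entropy bound [9] then allows us to replace $\ell_k$ in (4) by the trigonometric width $\inf_\Lambda\sup_Q|1_Q-\Pi_\Lambda1_Q|$. So the best rate can be read from the Fourier coefficients of the sets. For boxes these are bounded by $\prod_i\max(1,|m_i|)^{-1}$, which gives $\kappa_n\lesssim1$ in every dimension.

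**N8.** Let $d\ge2$, $\alpha>d-1$ and $c_0=1/(10d)$. The class $\mathcal Q_\alpha$ consists of the images in the torus of all sets congruent to
$$\{(x,y):x\in R,\ s<y<u(x)\}.$$
Here $R$ is an open box in $(0,c_0)^{d-1}$, $|s|\le c_0$, and $u$ has $C^\alpha$ norm less than $c_0$.

**Theorem 3.** *Put $r=(d-1)/\alpha$ and $\beta=\frac12-\frac{1-r}{2d}$. For $\mathcal Q_\alpha$,*
$$\kappa_n\approx\rho_n^*\approx n^{1/2}\varepsilon(n)\approx n^\beta .$$
*Some Kiefer process has error $O(n^\beta\log^Cn)$ a.s. Every sequence of bridges has error at least $n^\beta\log^{-C}n$, a.s. for all large $n$.*

Thus the exponent of Theorem C is optimal for these classes, and a Kiefer process attains it. For $d=\alpha=2$, the smoothness considered in [20], it equals $3/8$.

## 3. Proof of Theorem 1

The upper bound uses interpolation with Gaussian smoothing. For the Euclidean norm, related transport estimates appear in [3] and [10]. The lower bound adapts Pisier's estimate of the $K$-convexity constant [19].

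Below, $\omega_i$ are independent random signs, $g_i$ are independent standard normal variables, and $\gamma,\gamma'$ are standard Gaussian vectors. We use symmetrization, the contraction principle, Gaussian concentration and the equivalence of Gaussian moments freely [15]. We also use that the mean seminorm of a centered Gaussian vector increases with its covariance.

**N9.** For a finite family $v=(v_i)$ of Euclidean vectors, $\sigma(v)^2$ is the largest eigenvalue of its Gram matrix.

Comparison of covariances gives, for fixed numbers $m_i$, fixed vectors $d_i$ and any seminorm,
$$E\Big\|\sum m_i\langle v_i,\gamma\rangle d_i\Big\|\le\max_i|m_i|\ \sigma(v)\ E\Big\|\sum g_id_i\Big\|.\tag{6}$$

**Lemma A** (Maurey and Pisier; [18], Theorem 2.2). *For a smooth integrable map $F$ between finite-dimensional spaces, and independent $\gamma,\gamma'$,*
$$E\|F(\gamma)-EF(\gamma)\|\le\tfrac\pi2E\|DF(\gamma)\gamma'\|.$$

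**Lemma 1.** *Let $v_1,\dots,v_k$ be independent random vectors, with $k\le n$.*

*(i) If $|v_i|^2\le b$ and $\sum E\langle v_i,y\rangle^2\le b|y|^2$ for all $y$, then $E\sigma(v)^2\le CbL$.*

*(ii) If $\|v_i\|\le a$ and $E\|\sum\omega_iv_i\|\le a$, then the moment norm of order $2L$ of $\|\sum g_iv_i\|$ is $\lesssim a$. The same holds for $\|\sum v_i\|$ if the $v_i$ are centered.*

*Proof.* Put $Z=b^{-1}\sum v_i\otimes v_i$. Lemmas 3.4 and 5.8 of [23] give $E\operatorname{tr}e^Z\le\operatorname{tr}e^{(e-1)EZ}$. Subtract the dimension from both sides, and use $EZ\le I$ and $\operatorname{tr}EZ\le k$. This gives $Ee^{\sigma(v)^2/b}-1\le5k$, and (i) follows.

The Hoffmann-Jørgensen inequality ([15], Theorem 6.20) bounds the moment norm of order $p$ of $\|\sum\omega_iv_i\|$ by $Cpa$. Contraction and symmetrization give (ii). ∎

A common bound on the moment norms of order $2L$ of $n$ variables bounds the $L^2$ norm of their maximum, up to a constant.

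**A reduction for (1).** Assume $\Delta:=1+\Delta_n^*<\infty$. It suffices to treat finite $\mathcal F$. Indeed, couplings with fixed marginals on a countable product of lines form a tight family. A weak limit of the couplings for increasing finite subclasses has the required error, by lower semicontinuity and monotone convergence.

For each $k=2^l\le n$, choose $T\in\mathcal T_k$ for which the expression in N3 is at most $\Delta$. Replace $T$ by $T\Pi$, where $\Pi$ projects on the span of $\mathcal F\cup T^*\mathcal F$. This changes neither $Tf$ nor $T^*f$.

Let $H\subset L_0^2$ be a finite-dimensional space containing $\mathcal F$ and the ranges of these operators and their adjoints. Define $\xi=\xi(X)\in H$ by $\langle\xi,h\rangle=h(X)$, and put $\xi_i=\xi(X_i)$. Then $\xi$ is centered, has covariance $I$, and satisfies $\|\xi\|\le1$. The contraction $A=T^*$ satisfies
$$|A\xi|\le k^{1/2},\qquad E\Big\|\sum_{i\le k}(\xi_i-A\xi_i)\Big\|\le\Delta,\qquad k^{1/2}E\|(I-A^*)\gamma\|\le\Delta.\tag{7}$$
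Since $A^*h=E[\xi\langle A\xi,h\rangle]$, the case $k=1$ gives $E\|\gamma\|\le2\Delta$.

**Lemma 2.** *For $k=2^l\le n$ there is a centered $H$-valued function $\eta_l(X)$, with covariance $C_l\le I$, such that*
$$|\eta_l|\le2k^{1/2},\qquad \|\xi-\eta_l\|\le8\Delta,$$
$$E\Big\|\sum_{i\le k}(\xi_i-\eta_l(X_i))\Big\|\le6\Delta,\qquad k^{1/2}E\|(I-C_l)\gamma\|\lesssim\Delta .$$

*Proof.* Let $G=\{\|\xi-A\xi\|\le4\Delta\}$. By (7) and symmetrization, $E\max_{i\le k}\|\xi_i-A\xi_i\|\le2\Delta$. Hence $P(G)^k\ge1/2$, and $kP(G^c)\le1$.

Put $\eta_l=1_GA\xi-E(1_GA\xi)$. Then $|\eta_l|\le2k^{1/2}$ and $C_l\le AA^*\le I$. The vector $\xi-\eta_l$ is the centered version of $1_G(\xi-A\xi)+1_{G^c}\xi$. This gives the second estimate, and the third follows by symmetrization and contraction.

Next put $d=1_G(\xi-\eta_l)+1_{G^c}\xi$. Then $(A^*-C_l)h=E[d\langle A\xi,h\rangle]$. Jensen's inequality, (6), Cauchy–Schwarz and Lemma 1 give
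$$E\|(A^*-C_l)\gamma\|\le k^{-1}E\Big\|\sum_{i\le k}\langle A\xi_i,\gamma\rangle d(X_i)\Big\|\lesssim k^{-1/2}\Delta.$$
Together with (7), this proves the last estimate. ∎

For $l<0$ we put $\eta_l=0$ and $C_l=0$.

**N10.** For a finite sequence $x$ in $H$, let $\|x\|_*=\max_t\|x_1+\dots+x_t\|$. Let $e_ih$ be the sequence with $h$ in place $i$ and zeros elsewhere. On sequences of length $2^m$, let $M_j$ average over the dyadic blocks of length $2^j$. Put $D_j=M_j-M_{j+1}$ for $j<m$, and $D_m=M_m$.

The $D_j$ are mutually orthogonal projections with sum $I$. For $j<m$, the partial sums of $D_jx$ vanish at the multiples of $2^{j+1}$. It follows that, for every $j\le m$,
$$\|D_jx\|_*\le\max_J\Big\|\sum_{i\in J}x_i\Big\|,\tag{8}$$
where $J$ runs over the dyadic blocks of length $2^j$.

**Lemma 3.** *Let $2^m\le n$. Let $\boldsymbol\xi=(\xi_1,\dots,\xi_{2^m})$, and let $\boldsymbol\gamma,\boldsymbol\gamma'$ be standard Gaussian sequences of the same length, all three independent. The laws of $\boldsymbol\xi+\boldsymbol\gamma'$ and $\boldsymbol\gamma+\boldsymbol\gamma'$ can be coupled with mean $\|\cdot\|_*$-distance $\lesssim\Delta$.*

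*Proof.* Define
$$\theta_i^r=\sum_{j=r}^mD_j\big(e_i\eta_{j-r}(X_i)\big),\qquad b_r=4(m+1)2^{-r}.$$
Thus $\theta_i^r=0$ for $r>m$. Since $|D_je_ih|^2\le2^{-j}|h|^2$, we have $|\theta_i^r|^2\le b_r$.

Let $R$ be a residue class modulo $2^r$. For $j\ge r$, the sequence $D_jy$ is constant on dyadic blocks of length $2^r$. Therefore
$$\sum_{i\in R}E\langle\theta_i^r,y\rangle^2\le(m+1)\sum_{j\ge r}\sum_{i\in R}|(D_jy)_i|^2\le b_r|y|^2.\tag{9}$$
The same bound holds for $\theta_i^{r+1}$ on $R$.

Let $s$ be the least integer with $b_sL\le1$, so that $2^s\lesssim1$. The sum $\Theta=\sum_i\theta_i^s$ has covariance $\mathbf C=\sum_jD_jC_{j-s}\le I$, where $C_l$ acts on each entry.

*Step 1: two replacements.* We have
$$\boldsymbol\xi-\Theta=\sum_jD_j\big(\xi_i-\eta_{j-s}(X_i)\big)_i .$$
Apply (8). For $j\ge s$, divide each block into $2^s$ equal parts and use Lemmas 1 and 2. For $j<s$, use $\|\xi_i\|\le1$. This gives $E\|\boldsymbol\xi-\Theta\|_*\lesssim\Delta$.

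Likewise, (8), the last estimate of Lemma 2 and $E\|\gamma\|\le2\Delta$ give
$$E\|(I-\mathbf C^{1/2})\boldsymbol\gamma\|_*\le E\|(I-\mathbf C)\boldsymbol\gamma\|_*\lesssim\Delta.$$
By Kantorovich–Rubinstein duality, it now suffices to prove
$$|EF(\Theta)-EF(\mathbf C^{1/2}\boldsymbol\gamma)|\lesssim\Delta,\tag{10}$$
where $F(y)=E\varphi(y+\boldsymbol\gamma')$ and $\varphi$ is 1-Lipschitz for $\|\cdot\|_*$.

*Step 2: interpolation.* Let $\beta_i$ be independent Bernoulli variables with mean $t$, and put
$$Y=\sum_i\beta_i\theta_i^s+(1-t)^{1/2}\mathbf C^{1/2}\boldsymbol\gamma .$$
Let $\tilde\theta_i^r$ be built from an independent sample. Write
$$\mathcal R(v)=F(Y+v)-F(Y)-\partial_vF(Y)-\tfrac12\partial_v^2F(Y).$$
Differentiation in $t$ gives
$$\begin{aligned}\frac d{dt}EF(Y)&=\sum_iE\big[F(Y-\beta_i\theta_i^s+\tilde\theta_i^s)-F(Y-\beta_i\theta_i^s)\big]-\tfrac12E\operatorname{tr}\big(\mathbf C\nabla^2F(Y)\big)\\&=\sum_iE\big[\mathcal R(\tilde\theta_i^s-\beta_i\theta_i^s)-\mathcal R(-\beta_i\theta_i^s)\big].\end{aligned}$$
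The terms of order one and two cancel because the $\tilde\theta_i^s$ are centered and their covariances sum to $\mathbf C$.

Fix $a\in\{0,1\}$ and put $w_i^r=a\tilde\theta_i^r-\beta_i\theta_i^r$. Telescoping over $r$,
$$\mathcal R(w_i^s)=\sum_{r=s}^m\int_0^1\langle\nabla\mathcal R(v_i),d_i\rangle\,d\tau,$$
where $v_i=\tau w_i^r+(1-\tau)w_i^{r+1}$ and $d_i=w_i^r-w_i^{r+1}$. There are $2^r$ residue classes $R$ modulo $2^r$. So (10) follows if each of them satisfies
$$E\Big|\sum_{i\in R}\langle\nabla\mathcal R(v_i),d_i\rangle\Big|\lesssim2^{-r}\Delta.\tag{11}$$

*Step 3: proof of (11).* Let $E'$ denote integration over $\boldsymbol\gamma'$. The Gaussian shift formula gives
$$\nabla\mathcal R(v)=E'\big[\nabla\varphi(Y+\boldsymbol\gamma')h_v\big],\qquad h_v=e^{\langle v,\boldsymbol\gamma'\rangle-|v|^2/2}-1-\langle v,\boldsymbol\gamma'\rangle .$$
Since $|\langle\nabla\varphi,x\rangle|\le\|x\|_*$, the absolute value in (11) is at most $E'\|\sum_{i\in R}h_{v_i}d_i\|_*$. Also $E'h_v=0$. By Lemma A and (6), this expectation is at most
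$$\frac\pi2\cdot E'\max_{i\in R}\big|e^{\langle v_i,\boldsymbol\gamma'\rangle-|v_i|^2/2}-1\big|\cdot\sigma\big((v_i)_{i\in R}\big)\cdot E_g\Big\|\sum_{i\in R}g_id_i\Big\|_* .$$

We estimate the three factors after $\pi/2$. The first is at most $C(b_rL)^{1/2}$, because $|v_i|^2\le4b_r\le4/L$.

The second is at most the sum of the values of $\sigma$ for $\theta^r,\theta^{r+1},\tilde\theta^r,\tilde\theta^{r+1}$ on $R$. By (9) and Lemma 1, its $L^2$ norm is at most $C(b_rL)^{1/2}$.

By contraction and (8), the third is at most the sum of two variables distributed as
$$\sum_{j=r}^mE_g\max_J\Big\|\sum_{i\in J\cap R}g_i(\eta_{j-r}-\eta_{j-r-1})(X_i)\Big\|.$$
Here $J\cap R$ has $2^{j-r}$ elements, and $\eta_l-\eta_{l-1}=(\xi-\eta_{l-1})-(\xi-\eta_l)$. By Lemmas 1 and 2, its $L^2$ norm is $\lesssim\Delta$. Cauchy–Schwarz now gives (11). ∎

**Proof of (1).** The inequality $\rho_n^*\le\kappa_n$ is immediate. Choose $M$ with $n<2^M\le2n$. Let $Z^j$ be a sequence of $2^M$ independent vectors, standard Gaussian at the multiples of $2^j$ and distributed as $\xi$ elsewhere. Then $Z^0$ is Gaussian, and the first $n$ entries of $Z^M$ form a sample.

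To couple $Z^j$ and $Z^{j+1}$, pair each odd multiple of $2^j$ with the next multiple. Couple the two sequences of pair sums by Lemma 3. Recover the entries of the pairs from their conditional laws, and take all other entries equal. A partial sum cuts at most one pair, and the largest seminorm of a single entry has mean $\lesssim\Delta$. Hence $E\|Z^j-Z^{j+1}\|_*\lesssim\Delta$. Gluing these $M$ couplings proves (1). ∎

**Proof of (3).** Use independent couplings on the time blocks $(2^j,2^{j+1}]$, with mean maximal errors at most $1+\kappa_{2^j}$. By Markov's inequality and Borel–Cantelli, the errors are eventually at most $j^2(1+\kappa_{2^j})$. Sum over $2^j<n$. ∎

For the lower bound, let $Y$ be a function either of $X_1,\dots,X_k$ or of $\gamma$. Write $Y=\sum_jY_j$ for its Hoeffding or Hermite decomposition. Its *linear part* is, respectively,
$$Y_1=\sum_i\big(E(Y\mid X_i)-EY\big)\qquad\text{or}\qquad Y_1=E(Y\otimes\gamma)\gamma .$$
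The next lemma is an $L^1$ form of Pisier's estimate. For the use of polynomial inequalities in this setting, compare [5].

**Lemma 4.** *Let $Y$ take values in a Euclidean space with a seminorm $\|\cdot\|\le|\cdot|$. If $E|Y|^2\le M^2$ and $M\ge2$, then*
$$E\|Y_1\|\le C(\log M)^2\big(E\|Y\|+1/M\big).$$

*Proof.* For $0\le z\le1$, the sum $\sum z^jY_j$ is a conditional expectation of a copy of $Y$. The copy is obtained by resampling each $X_i$ with probability $1-z$, or by replacing $\gamma$ with $z\gamma+(1-z^2)^{1/2}\gamma'$. So its mean seminorm is at most $E\|Y\|$.

Also $E\|Y_j\|\le M$. Put $J=\lceil2\log_2M\rceil$ and $p(z)=\sum_{j\le J}z^jY_j$. Then $E\|p(z)\|\le E\|Y\|+1/M$ on $[0,1/2]$. Markov's polynomial inequality gives $|q'(0)|\le4J^2\max_{[0,1/2]}|q|$ for real polynomials $q$ of degree at most $J$. By the Hahn–Banach theorem it applies to $p$ with the seminorm $E\|\cdot\|$. Finally, $p'(0)=Y_1$. ∎

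**Proof of (2).** Merge the cells of probability less than $(nN)^{-3}$ into the largest cell. This changes each $f_{\mathcal G}$ by at most $n^{-3/2}N^{-1}$ in $L^2$, inside a space of dimension at most $N$. By Cauchy–Schwarz, $\delta_n$ increases by at most 2. So we may assume that there are no such cells.

Now let $H$ be the space of centered $\mathcal G$-measurable functions, and define $\xi$ as before. Put $\Lambda_0=\log(nN)$ and $a=1+\rho_n^*+\delta_n(\mathcal G)$.

For $k\le n$, choose a coupling with mean error at most $\rho_k+1$. Permute the sample at random, so that the joint law is exchangeable. Let $\gamma\in H$ represent the restriction of $B$ to $H$. Since $\delta_k\le\delta_n$, the vector $Z=\sum_{i\le k}\xi_i-k^{1/2}\gamma$ satisfies
$$E\|Z\|\le a,\qquad E|Z|^2\le4nN.$$

Every centered function of the cell of $X_1$ is linear in $\xi_1$. Hence
$$E(k^{1/2}\gamma\mid\xi_1)=A\xi_1,\qquad A=E\Big(\gamma\otimes k^{-1/2}\sum_{i\le k}\xi_i\Big).$$
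The operator $A$ is a contraction by Cauchy–Schwarz. The conditional mean of $\gamma$ on an event of probability $p$ has length at most $(2\log(1/p))^{1/2}$. Thus $|A\xi_1|^2\le6k\Lambda_0$.

The linear part of $E(Z\mid\xi_1,\dots,\xi_k)$ is $\sum(\xi_i-A\xi_i)$. The linear part of $E(Z\mid\gamma)$ is $k^{1/2}(A^*-I)\gamma$. By Lemma 4, both have mean seminorm at most $C\Lambda_0^2a$. So the operator $Tf=A^*f_{\mathcal G}$ satisfies
$$E\sup_f|S_k(f-Tf)|+k^{1/2}E\sup_f|B(f-T^*f)|\le C\Lambda_0^2a,$$
and it belongs to $\mathcal T_{k'}$ whenever $k'\ge6k\Lambda_0$.

If $12\Lambda_0\le k'\le n$, take $k=\lfloor k'/(6\Lambda_0)\rfloor$ and split a sample of size $k'$ into blocks of size at most $k$. This gives $\Delta_{k'}\le C\Lambda_0^3a$. For smaller $k'$, take $T=0$ and use $E\|B\|\le\rho_1+1$. ∎

**Proof of Theorem 1\*.** Choose a grid with $n^{O(1)}$ cells such that each $f-f_{\mathcal G}$ vanishes outside a set of probability at most $n^{-2}$. These differences are covered by $n^{O(1)}$ brackets of $L^1$ length at most $2/n$. The endpoints of the brackets are bounded by 1 and have $L^1$ norm at most $3/n$. Bernstein's inequality bounds the first term of $\delta_n$ by $CL$, and Dudley's entropy integral bounds the second by $C$. Now apply Theorem 1. ∎

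## 4. Proof of Theorem 2

We may assume that $n$ is large.

**N11.** Put $q=\lceil n^{3/\vartheta}\rceil$. Now $H$ is the space of centered real trigonometric polynomials with frequencies in $[-q,q]^d$, and $\gamma\in H$ represents the restriction of $B$. Let $\Phi$ be convolution with the product Fejér kernel of order $q$.

Since $\Phi$ is an average of translations, it does not increase $\|\cdot\|$. By N6(iii) and comparison of covariances,
$$E\|B-\gamma\|\le E\|B-\Phi B\|\le Cq^{-\vartheta}\le Cn^{-3}.\tag{12}$$
The dimension of $H$ is $n^{O(1)}$. The maximum modulus of an element of $H$ is at most twice its maximum modulus on a fixed grid of $n^{O(1)}$ points.

The first lemma uses the counting argument familiar from Gaussian quantization [8].

**Lemma 5.** *For $k\le n$ and every coupling,*
$$\Pr\big\{\|S_k-k^{1/2}B\|\le k^{1/2}\varepsilon(CkL)-3\big\}\le2n^{-2}.$$

*Proof.* Rounding the sample to a sufficiently fine grid of $n^{c_1}$ points changes $\Phi S_k$ by at most 1. If $\|S_k-k^{1/2}B\|\le t$, then $k^{1/2}\Phi B$ is therefore within $t+1$ of one of at most $n^{c_1k}$ fixed elements of $H$. By Anderson's inequality, this has probability at most
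$$n^{c_1k}\Pr\big(\|\Phi B\|\le(t+1)k^{-1/2}\big).$$
By (12) and Gaussian concentration, $\Pr(\|B-\Phi B\|>1/n)\le e^{-cn^4}$. With $C=c_1+2$ and $t=k^{1/2}\varepsilon(CkL)-3$, the bound is at most $n^{c_1k}(n^{-Ck}+e^{-cn^4})\le2n^{-2}$. ∎

Taking $k=n$ and using Borel–Cantelli proves (5). Since $\varepsilon(t)$ is nonincreasing, the lemma also gives
$$\max_{k\le n}k^{1/2}\varepsilon(k)\lesssim1+\rho_n^*.\tag{13}$$

Li and Linde [16] related small ball probabilities to finite rank approximation. We need a version for Fourier projections.

**Lemma 6.** *For $k\le n$, $\ \ell_{12k}\lesssim\varepsilon(k)+1/n$.*

*Proof.* The closed convex set $\{h\in H:\|\Phi h\|\le\varepsilon(k)\}$ is invariant under translations of the torus, and has Gaussian measure at least $e^{-k}$. Let $Y$ be its nearest point to $\gamma$. Then $|Y|\le|\gamma|$. Gaussian concentration for the distance to the set gives $E|\gamma-Y|^2\le2k+1\le3k$.

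The linear part of $Y$ is $M\gamma$, where $M$ commutes with translations. Thus $M$ is a Fourier multiplier $(\mu_m)$, and $\sum|1-\mu_m|^2\le3k$. Lemma 4, with the seminorm $\|\Phi\,\cdot\|$, gives $E\|\Phi M\gamma\|\lesssim\varepsilon(k)+1/n$.

The set $\Lambda$ of frequencies of $H$ with $|\mu_m|<1/2$ is symmetric and has at most $12k$ elements. Comparison of covariances gives
$$E\|B-\Pi_\Lambda B\|\le2E\|\Phi M\gamma\|+E\|B-\Phi B\|.$$
Now use (12). ∎

**N12.** Put $\Gamma=1+\max_{k\le n}k^{1/2}\ell_k$, and let $2^m\le n<2^{m+1}$. For $0\le j\le m$, take the union of sets attaining $\ell_1,\ell_2,\ell_4,\dots,\ell_{2^{j-1}}$ to within $1/n$, and intersect it with $[-q,q]^d$. Let $\Pi_j$ be the corresponding projection, with $\Pi_0=0$. Its rank is less than $2^j$, and by (12),
$$2^{j/2}E\|B-\Pi_jB\|\le C\Gamma.\tag{14}$$
Let $\Pi_{m+1}$ be the identity of $H$, and define
$$U=L\sum_{j=1}^{m+1}2^{j/2}(\Pi_j-\Pi_{j-1}).$$
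Then $E\|U\gamma\|\lesssim\Gamma$. Moreover, for each fixed $C$ and large $n$,
$$h\in H,\quad|\hat h|\le1,\quad|h|^2\le CnL\quad\Longrightarrow\quad|U^{-1}h|\le1,\tag{15}$$
because $|U^{-1}h|^2\le(m+CL)/L^2$.

**Lemma 7.** $V_n\lesssim\rho_n+\Gamma$.

*Proof.* Choose a coupling of $S_n$ and $n^{1/2}B$ with mean error at most $\rho_n+1$. Permute the sample at random, and translate both processes by a common uniform vector. Then
$$E(n^{1/2}\Phi B\mid X_1)=a(\cdot-X_1)$$
for some $a\in H$. As in the proof of (2), exchangeability and Cauchy–Schwarz give $|\hat a|\le1$. Also
$$|a|^2\le n^{1/2}E\sup_x\langle a(\cdot-x),\Phi B\rangle\le C(nL)^{1/2}|a|.$$
By (15), $a(\cdot-X_i)=Ub_i$ with $|b_i|\le1$.

Apply Lemma 4 to the conditional mean of $\Phi(S_n-n^{1/2}B)$ given the sample. It gives $E\|\Phi S_n-\sum Ub_i\|\lesssim1+\rho_n$. By the coupling and (12), $E\|S_n-\Phi S_n\|\le2\rho_n+3$. So the independent centered measures $J_i=\delta_{X_i}-\lambda-Ub_i$ satisfy
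$$E\Big\|\sum_{i\le n}g_iJ_i\Big\|\lesssim1+\rho_n.\tag{16}$$

Fix the sample, and let $R$ index a largest shattered subset. Let $G$ be the Gram matrix of the vectors $(b_i,1)$, $i\in R$. Take a centered Gaussian vector $(\zeta_i)_{i\in R}$ with covariance $(I+G)^{-1}$; this covariance is familiar from vector balancing [12]. Then $E\zeta_i^2\ge(1+G_{ii})^{-1}\ge1/3$. Both $\zeta$ and $\sum\zeta_i(b_i,1)$ have covariance at most $I$.

Shattering gives $\|\sum\zeta_i\delta_{X_i}\|\ge\frac12\sum|\zeta_i|$. Hence
$$c\,\#R\le E_\zeta\Big\|\sum_{i\in R}\zeta_i(J_i+Ub_i+\lambda)\Big\|\le E_g\Big\|\sum_{i\le n}g_iJ_i\Big\|+E\|U\gamma\|+1.$$
Take expectations and use (16). ∎

**Lemma 8.** *There is a number $h\lesssim1+V_n$ with the following properties, where $t=10h/n$. The class $\mathcal Q$ has a $t$-net of at most $e^h$ sets for the distance $\lambda(Q\triangle Q')$, and*
$$E\sup_{\lambda(Q\triangle Q')\le t}\#\{i\le n:X_i\in Q\triangle Q'\}\le Ch.$$

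*Proof.* By [4], the size $v$ of the largest shattered subset of a sample satisfies
$$\Pr(v\ge Ev+x)\le\exp\big(-x^2/(2Ev+2x/3)\big).$$
Also $V_{2n}\le2V_n$. Take $h=C(V_n+L)L$. By Sauer's lemma, $\mathcal Q$ has at most $e^h$ traces on $X_1,\dots,X_{2n}$, except with probability $n^{-2}$.

If $\lfloor e^h\rfloor+1$ sets were pairwise more than $t$ apart, their traces would be distinct with probability greater than $1/2$. This is impossible, so the net exists.

Suppose that a difference $Q\triangle Q'$ of measure at most $t$ contains at least $60h$ of the first $n$ points. With conditional probability at least $1/2$, it contains at most $20h$ of the next $n$. Exchange $X_i$ and $X_{n+i}$ independently at random. By Hoeffding's inequality, a fixed trace has this imbalance with probability at most $e^{-7h}$. Outside the exceptional event, the differences have at most $e^{2h}$ traces. So the supposed event has probability at most $2(n^{-2}+e^{-5h})$, which proves the estimate. ∎

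**Lemma 9.** $\Delta_n^*\lesssim\Gamma+V_n$.

*Proof.* Let $k\le n$ and $2^j\le k<2^{j+1}$. Take $T=\Pi_j\in\mathcal T_k$. The Gaussian term of $\Delta_k$ is at most $C\Gamma$, by (14). If $D$ is the convolution kernel of $T$, the empirical term is $E\|\sum_{i\le k}J_i\|$, where now
$$J_i=\delta_{X_i}-\lambda-D(\cdot-X_i).$$

Replacing $Q$ by a nearest element $Q'$ of the net of Lemma 8 changes this sum by at most
$$\#\{i\le k:X_i\in Q\triangle Q'\}+kt+t\sup_x\Big|\sum_{i\le k}D(x-X_i)\Big|.$$
The variables $D(x-X_i)$ are centered, bounded by $k$, and have variance at most $k$. By Bernstein's inequality on a grid, the last supremum has mean at most $CkL$. So passing to the net costs $\lesssim1+V_n$. From now on, all processes are restricted to the net.

Put $\psi(y)=\log\sum_Q2\cosh y(Q)$. Then $\|y\|\le\psi(y)\le\|y\|+h+1$. The derivative $\partial_J^2\psi(y)$ is the variance of $\pm J(Q)$ under weights proportional to $e^{\pm y(Q)}$. It is at most $\|J\|^2$. It increases by a factor of at most $e^2$ when $y$ moves by at most 1.

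Let $J$ be a copy of $J_1$. By (15), $J=a+Ub$ with $\|a\|\le1$ and $|b|\le1$. Also $\|J\|\le2n^{1/2}$. Let $W$ be centered Gaussian with the covariance of $J$, so that $W$ has the law of $B-\Pi_jB$. Let $\nu$ be a unit rate Poisson process. With all ingredients independent, put
$$Y_u=\sum_{i\le\nu(u)}J_i+e^{3/2}(k-u)^{1/2}W+LU\gamma,\qquad0\le u\le k.$$
Then
$$\frac d{du}E\psi(Y_u)=\int_0^1(1-z)\,E\partial_J^2\psi(Y_u+zJ)\,dz-\frac{e^3}2E\partial_J^2\psi(Y_u).$$

Removing the shift $za$ costs a factor $e^2$. The shift $zUb$ translates $\gamma$ by a vector of length at most $1/L$. The density of this translation is at most $e$, except on a set of translated probability at most $e^{-L^2/8}$. For large $n$, therefore,
$$E\partial_J^2\psi(Y_u+zJ)\le e^3E\partial_J^2\psi(Y_u)+1/n.$$
It follows that
$$E\psi(Y_k)\le E\psi(Y_0)+1\lesssim\Gamma+V_n.$$
Finally, Jensen's inequality and $\Pr(\nu(k)\ge k)\ge1/2$ give $E\|\sum_{i\le k}J_i\|\le2E\|Y_k\|$. ∎

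**Proof of (4).** By (1), Lemma 9 and Lemma 6,
$$1+\rho_n^*\le1+\kappa_n\lesssim\Gamma+V_n\lesssim1+\max_{k\le n}k^{1/2}\varepsilon(k)+V_n.$$
By (13) and Lemma 6, $\Gamma\lesssim1+\rho_n^*$. Lemma 7 then gives $V_n\lesssim1+\rho_n^*$. Together with (13), this closes the chain. ∎

## 5. Proof of Theorem 3

Each set of $\mathcal Q_\alpha$ can be approximated from inside by sets with parameters in a fixed countable dense family. This gives N6(i).

The class satisfies $\lambda(Q\triangle(Q+x))\le C|x|$. Its bracketing entropy at measure $t$ is at most $Ct^{-r}$, by the Kolmogorov–Tikhomirov estimate for $C^\alpha$ functions [9]. Dudley's entropy integral therefore gives N6(ii) and N6(iii), with $\vartheta=(1-r)/2$. The first two inequalities of (12) hold for every $q$, so
$$\ell_k\le Ck^{-\vartheta/d}.$$

Take brackets of measure $t=n^{-1/(1+r)}$. There are at most $e^{Cnt}$ of them. The largest number $Z$ of sample points between the two sets of a bracket has mean at most $Cnt$. The class has at most $e^{Cnt}2^Z$ traces. Since $1+r<d$,
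$$V_n\le Cn^{r/(1+r)}\le Cn^\beta.$$

**Lemma 10.** $\ell_k\ge ck^{-\vartheta/d}$.

*Proof.* Fix $\Lambda$ with $\#\Lambda\le k$. In this proof functions are not centered, and $\Pi$ is the projection on the frequencies $\Lambda\cup\{0\}$.

Choose a smooth $\chi$ supported in $(0,1)^{d-1}$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^{d-1}$. For small $w$, put
$$h=c_1w^\alpha,\qquad v=hw^{d-1},\qquad G=\{(x,y):0\le y<h\chi(x/w)\}.$$
If $c_1$ is small, we can place $m\ge cw^{-(d-1)}$ disjoint translates $G_i$ of $G$ on the top face of $(0,c_0)^{d-1}\times(-c_0,0)$, so that adding any subfamily gives a set of $\mathcal Q_\alpha$.

The process $W=B-\Pi_\Lambda B$ is additive and stationary. Hence $2\|W\|\ge\sum_i|W(G_i)|$, and
$$E\|W\|\ge cm\,|1_G-\Pi1_G|.\tag{17}$$
The same holds after any rotation of the configuration.

Let $\psi(x,y)=\psi_0(x/w,y/h)$, where $\psi_0$ is smooth, is supported in $[1/4,3/4]^d$, and has integral 1. Then
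$$\langle1_G,\psi\rangle=v,\qquad|1_G|^2\le v,\qquad|\psi|^2\le Cv.$$
Also $|\hat\psi(\zeta)|\le Cv(1+w|\zeta'|)^{-d}$, where $\zeta'$ denotes the first $d-1$ coordinates. For $\zeta\ne0$, the average of $|\hat\psi(\zeta)|^2$ over rotations is therefore at most $Cv^2(w|\zeta|)^{-(d-1)}$.

Now $\sum_{\zeta\in\Lambda}|\zeta|^{-(d-1)}\le Ck^{1/d}$, and the zero frequency contributes $v^2\le vh$. So some rotation satisfies
$$|\Pi\psi|^2\le Cvhk^{1/d}.$$
Choose $w$ so that $hk^{1/d}$ is a small constant. Then $|\Pi\psi|\le v^{1/2}/2$, and $\langle1_G-\Pi1_G,\psi\rangle\ge v/2$. Thus $|1_G-\Pi1_G|\ge cv^{1/2}$. By (17),
$$E\|W\|\ge cmv^{1/2}\ge ch^{(1-r)/2}\ge ck^{-\vartheta/d}.\qquad∎$$

Since $\beta=1/2-\vartheta/d$, relation (4) gives $\kappa_n\approx\rho_n^*\approx n^\beta$ and $n^{1/2}\varepsilon(n)\lesssim n^\beta$. Lemmas 6 and 10 give the reverse estimate for $\varepsilon(n)$. The almost sure statements follow from (3) and (5). ∎
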